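\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Miss}{\mathrm{Miss}}
\newcommand{\Harm}{\mathrm{Harm}}
\newcommand{\FPR}{\mathrm{FPR}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sM}{\mathsf{M}}

\title{Respecting Precedent in Online Classification with Partial Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online classification in which individuals are drawn from an unknown distribution and a label is revealed only after an acceptance. Bechavod, Ligett, Roth, Waggoner and Wu showed how to be fair to \emph{groups within each round} of this process. We ask for fairness to \emph{individuals across rounds}: nobody may be treated worse than a similar individual would have been treated earlier. In particular, no acceptance probability may ever decrease, so all exploration is permanent. For any class of $e^d$ individually fair hypotheses and any distribution, we meet this constraint with regret $O(\sqrt{dT\ln(eT/d)})$, and we prove a matching lower bound. For binary classes we also give an \emph{oracle-efficient} algorithm that never lowers an acceptance probability and has regret $\tilde O(\sqrt{dT})$. Statistical fairness is more expensive: if acceptance probabilities may not decrease and equal opportunity must hold to within $T^{-\alpha}$ at every round, the optimal regret is $\tilde\Theta(T^{\max\{2/3,\,1/2+\alpha\}})$.
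\end{abstract}

\section{Introduction}

A lender learns whether an applicant repays only by lending, and a parole board learns whether an inmate reoffends only by granting release. To find a good rule under this kind of feedback, a learner has to accept some people about whom it is unsure. Standard algorithms do so temporarily. They are lenient while they collect data, and withdraw the leniency once they have enough. An institution that behaves in this way faces an obvious complaint: ``last year you approved applicants exactly like me.''

Bechavod, Ligett, Roth, Waggoner and Wu \cite{BLRWW} asked how much fairness costs, in regret, when it limits the way a learner may explore. They observed that the individual fairness guarantees then available in online learning relied on realizability, and could be exponentially expensive even so \cite{JKMR}. They therefore turned to a statistical constraint, equal opportunity \cite{HPS}, and showed that it can be enforced at every round, without realizability, at mild cost. That constraint compares two groups in the same round, so it does not answer the complaint above. Indeed, their algorithm begins by accepting everyone.

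The constraint that does answer the complaint is the \emph{fairness in hindsight} of Gupta and Kamble \cite{GK}, under which every decision sets a precedent for similar individuals. It restricts exploration severely, since an experiment can never be discontinued. Algorithms that satisfy it have so far needed a correctly specified model of the utilities. This paper answers the question: \emph{can a learner that respects its own precedents compete with an arbitrary hypothesis class on an arbitrary distribution, and at what regret?}

\subsection{Our Model and Results}

Examples $(x,y)\in\X\times\{\pm1\}$ are drawn independently from an unknown distribution $\D$. A \emph{policy} is a function $\pi:\X\to[0,1]$ giving the probability of acceptance. At each round $t\in[T]$ the learner commits to a policy $\pi_t$, applies it to a new individual, and sees the label only if it accepts. It competes in classification error with a finite class $\cH$ of policies, where $|\cH|\le e^d$ and $1\le d\le T$. We call $\cH$ \emph{binary} if its members take values in $\{0,1\}$, and write $\Delta(\cH)$ for the set of mixtures of its members.

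Similarity is described by any function $\rho:\X\times\X\to[0,1]$ with $\rho(x,x)=0$. A policy is \emph{$\rho$-fair} if $\pi(x')\ge\pi(x)-\rho(x,x')$ for all $x,x'$. When $\rho$ is a metric this is the individual fairness of \cite{DHPRZ}. An asymmetric $\rho$ can also require that a better qualified applicant is never treated worse.

\begin{definition}[Precedent and fairness in hindsight, after \cite{GK,SGK}]\label{def:fh}
An algorithm \emph{respects precedent} if, with probability one, $\pi_1(x)\le\pi_2(x)\le\dots\le\pi_T(x)$ for all $x$. It is \emph{$\rho$-fair in hindsight} if, with probability one,
\[
\pi_t(x')\ge\pi_s(x)-\rho(x,x')\qquad\text{for all $s\le t$ and all $x,x'\in\X$.}
\]
Equivalently, it respects precedent and every $\pi_t$ is $\rho$-fair.
\end{definition}

\begin{remark}
As in \cite{BLRWW}, the constraint is placed on the deployed policies. It implies the constraint of \cite{GK}, which concerns only the individuals who actually arrive. Our lower bounds are for Definition~\ref{def:fh}.
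\end{remark}

\paragraph{An initial approach.}
Following the cautious exploration of \cite{GK}, one can accept everyone with a small probability $\theta$ until $n$ labels have been seen, and then put the remaining weight $1-\theta$ on an empirical risk minimizer. This has regret $O(n/\theta+\theta T+T\sqrt{d/n})$, which optimizes to $O(d^{1/4}T^{3/4})$. Adding weight in several stages improves the exponent to $2/3$ (Section~\ref{sec:eo}). No algorithm that deploys mixtures of hypotheses can improve it further, even with four hypotheses and full feedback (Corollary~\ref{cor:proper}). Such an algorithm must choose among nearly tied hypotheses before it can tell them apart, or else reject good applicants while it waits.

\paragraph{Our results.}
Our main result is that this barrier disappears once the learner may combine hypotheses in other ways.
\begin{enumerate}
\item For every $\cH$ and $\D$, one algorithm has regret at most $6\sqrt{dT\ln(eT/d)}$ and is $\rho$-fair in hindsight for every $\rho$ under which the hypotheses are fair. It does not need to know $\rho$ (Theorem~\ref{thm:main}).
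\item For $\ln^2T\lesssim d\lesssim T$ this is optimal up to a constant factor, including the logarithm (Theorem~\ref{thm:lower}). The logarithm vanishes if either precedent or partial feedback is removed.
\item For binary classes, an oracle-efficient algorithm respects precedent with regret $O(\sqrt{dT}\ln^4T)$ (Theorem~\ref{thm:oracle}). For this algorithm we do not prove the additional guarantee across different individuals.
\item We determine the tradeoff between regret and the equal opportunity gap for learners that respect precedent (Theorems~\ref{thm:eo} and~\ref{thm:eolower}). Even a small constant gap forces regret $\Omega(T^{2/3})$.
\end{enumerate}
So once decisions set precedents, the comparison that motivated \cite{BLRWW} is reversed. Individual fairness needs no assumption on the distribution and is nearly free, while statistical fairness has a polynomial cost.

\begin{table}[h]
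\centering
\begin{tabular}{l|l}
Constraint & Minimax regret\\\hline
None \cite{ACFS} & $\Theta(\sqrt{dT})$\\
Equal opportunity with gap $T^{-\alpha}$ \cite{BLRWW} & $\tilde\Theta(T^{\max\{1/2,\,2\alpha\}})$\\\hline
Individual fairness in hindsight & $\Theta(\sqrt{dT\ln(T/d)})$\\
Precedent, deploying only mixtures & $\tilde\Theta(T^{2/3})$\\
Precedent and equal opportunity with gap $T^{-\alpha}$ & $\tilde\Theta(T^{\max\{2/3,\,1/2+\alpha\}})$
\end{tabular}
\caption{The last three rows are proved here. We take $0<\alpha\le1/2$. Rows without $d$ are worst cases over classes of constant size that contain the constant classifiers.}
\end{table}

\subsection{Additional Related Work}

The closest work is on fairness over time. Gupta and Kamble \cite{GK} introduced fairness in hindsight. They proved matching regret bounds when there are finitely many contexts and the true utility model lies in a known finite set. They also showed that the two-sided constraint, which forbids treating later individuals better as well, forces linear regret in nontrivial problems. Heidari and Krause \cite{HK} impose the two-sided constraint over a sliding window. Salem, Gupta and Kamble \cite{SGK} allow asymmetric slacks and obtain $\tilde O(\sqrt T)$ regret for finitely many groups, when costs are separable, smooth and convex and satisfy the Polyak--\L{}ojasiewicz inequality. For unimodal Lipschitz bandits, a monotone sequence of arms forces regret $\tilde\Theta(T^{3/4})$ \cite{Chen,JLR}. These papers allow utilities that are nonlinear in the decision, which we do not. In our setting the feature space, the distribution and the hypothesis class are all arbitrary.

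A second line of work enforces individual fairness without realizability, using auditors in place of a known metric \cite{BJW,BR,B24}. It compares individuals within a round. Our feedback model is apple tasting \cite{HLL}; see \cite{RSRT} for its unconstrained minimax rates.

We use several known tools. The weight update in Section~\ref{sec:main} is that of EXP4 \cite{ACFS}. The new parts are the gains given to it and the way its weights become a policy. Section~\ref{sec:oracle} uses transductive forecasting by random playout \cite{CS,RSS}, an offset Rademacher bound \cite{LRS}, the fixed point from the swap regret reduction of \cite{BM}, and a Bernoulli race \cite{DHKN}. The benefit of postponing a decision is related in spirit to the fast rates available to classifiers that may abstain \cite{BZ}.

\section{Additional Preliminaries}

\paragraph{The Online Setting:} The horizon $T\ge2$ is known to the learner.

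\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
For $t=1,\dots,T$:
\begin{enumerate}
\item The learner picks a policy $\pi_t$, using its past observations and its own randomness.
\item A fresh example $(x_t,y_t)\sim\D$ is drawn, and $x_t$ is revealed.
\item The individual is accepted with probability $\pi_t(x_t)$, in which case $y_t$ is revealed.
\end{enumerate}}}

\begin{example}
Two credit rules agree on approving a large set of strong applicants, and each also approves its own set of borderline applicants. A mixture can approve the strong applicants only by setting a precedent for some borderline ones. A policy outside $\Delta(\cH)$ can approve those on whom the rules agree, and keep the others at a low rate until there is more evidence. The difficulty is to do this for exponentially many rules, which may have no applicant in common.
\end{example}

\paragraph{Regret:}
For a function $f$ on $\X$, let $\mu(f)=\E[f(x)]$ and $r(f)=\E[yf(x)]$, where $(x,y)\sim\D$ is independent of $f$. We identify sets with their indicator functions. The classification error of $\pi$ is $\Prob[y=1]-r(\pi)$. The \emph{regret} to a set of policies $\mathcal P$ is therefore
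\[
\max_{\pi\in\mathcal P}\ \E\sum_{t=1}^T r(\pi-\pi_t).
\]
Unless we say otherwise, $\mathcal P=\cH$; by linearity, $\mathcal P=\Delta(\cH)$ gives the same value. For a fixed $h$, we split the regret of one round into the cost of rejections and the cost of acceptances:
\begin{equation}\label{eq:decomp}
r(h-\pi)=\Miss_h(1-\pi)+\Harm_h(\pi),\qquad \Miss_h(f):=r(fh),\quad \Harm_h(f):=-r(f(1-h)).
\end{equation}
Both terms are linear, and either may be negative.

\paragraph{Equal Opportunity:}
Suppose that $x$ includes a group $a\in\{\pm1\}$. Let $\FPR_j(\pi)=\E[\pi(x)\mid a=j,\,y=-1]$ and $\Delta_{\FPR}=\FPR_{1}-\FPR_{-1}$. Following \cite{BLRWW}, a policy is \emph{$\gamma$-EFP} if $|\Delta_{\FPR}(\pi)|\le\gamma$. An algorithm is \emph{$\gamma$-EFP$(\delta)$} if, with probability at least $1-\delta$, all of $\pi_1,\dots,\pi_T$ are $\gamma$-EFP. Its \emph{$\gamma$-EFP regret} is its regret to the $\gamma$-EFP members of $\Delta(\cH)$.

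\paragraph{Cost Sensitive Classification Algorithms:}
Given points $x_i$ and real weights $c_i$, a \emph{CSC oracle} returns an $h\in\cH$ maximizing $\sum_ic_ih(x_i)$. An algorithm is \emph{oracle-efficient} if it runs in time polynomial in $T$, counting each oracle call as one step.

\section{An Optimal Algorithm}\label{sec:main}

\begin{theorem}\label{thm:main}
For every class $\cH$ of at most $e^d$ policies, there is an algorithm whose regret on every distribution is at most $6\sqrt{dT\ln(eT/d)}$. It respects precedent, and it is $\rho$-fair in hindsight for every $\rho$ such that all members of $\cH$ are $\rho$-fair.
\end{theorem}

\begin{remark}
A binary class of VC dimension $V$ admits regret $O(\sqrt{VT}\ln T)$. Reject the first $m=\lceil\sqrt{VT}\rceil$ individuals, keep one hypothesis for each labeling of them, and apply the theorem. Sauer's lemma gives $d=O(V\ln T)$. By the $\eps$-net theorem, each hypothesis disagrees with its representative on expected mass $O(V\ln T/m)$.
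\end{remark}

The idea is to charge the whole future cost of a precedent at the moment it is set. Hypotheses that accept an individual then argue for raising her acceptance probability, and hypotheses that reject her argue against. We raise it just enough to balance the two sides.

\paragraph{Algorithm.}
We first make the hypotheses binary. Attach to each individual an independent uniform $u\in[0,1]$, write $z=(x,u)$, and set $h(z)=\one[u<h(x)]$. We extend $\mu$ and $r$ to functions of $z$; this does not change $r(h)$. Let
\[
\Lambda=\ln(eT/d),\qquad \eta=\sqrt{d/(T\Lambda)},\qquad \kappa=1/(\eta T),\qquad N_t=T-t+1 .
\]
Since $1\le\Lambda\le T/d$, both $\eta$ and $\kappa$ are at most $1$. Start with the constant function $p_0=\eta$ and the uniform distribution $w_1$ on $\cH$. At round $t$:
\begin{enumerate}
\item Define the following functions of $z$:
\begin{equation}\label{eq:update}
q_t=\sum_hw_t(h)\,h,\qquad
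\bar p_t=p_{t-1}+\frac{(1-p_{t-1})\,q_t}{q_t+N_t(1-q_t)},\qquad
p_t=\min\{\bar p_t,\ (1+\kappa)p_{t-1}\}.
\end{equation}
\item Draw $u_t$ and accept $z_t=(x_t,u_t)$ with probability $p_t(z_t)$. Thus $\pi_t(x)=\int_0^1p_t(x,u)\,du$.
\item Let $A_t=N_t(p_t-p_{t-1})$ and $B_t=1-p_t$. For each $h$ define
\[
g_t^h=B_t\,h-A_t\,(1-h),\qquad \hat g_t(h)=\frac{\one[z_t\text{ accepted}]\;y_t}{p_t(z_t)}\;g_t^h(z_t),
\]
and update $w_{t+1}(h)\propto w_t(h)\exp(\eta\hat g_t(h))$.
\end{enumerate}
Roughly, the \emph{odds} $q_t/(1-q_t)$ of the weighted vote, divided by the time remaining, give the rate at which rejection turns into acceptance.

\paragraph{Analysis.}
We check fairness (Step 1), rewrite the regret as a sum of the gains $g_t^h$ (Step 2), and bound the mean and second moment of these gains under $w_t$ (Step 3). We first prove the theorem, referring forward to these steps.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
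\textbf{Fairness} is Lemma~\ref{lem:fair}.

\textbf{Regret.} We have $p_t\ge\eta$, $B_t\le1$ and $A_t\le T\kappa p_{t-1}\le p_t/\eta$, so $|\eta\hat g_t(h)|\le1$. Since $e^s\le1+s+s^2$ for $s\le1$, the usual potential argument for exponential weights gives, for each $h$,
\[
\sum_t\hat g_t(h)\le\frac d\eta+\sum_t\sum_{h'}w_t(h')\big(\hat g_t(h')+\eta\,\hat g_t(h')^2\big).
\]
Define the functions $m_t=\sum_{h'}w_t(h')g_t^{h'}$ and $v_t=\sum_{h'}w_t(h')(g_t^{h'})^2$. The functions $p_t$ and $g_t^{h'}$ are determined before round $t$, so taking expectations yields
\[
\E\sum_tr(g_t^h)\le\frac d\eta+\E\sum_t\big(r(m_t)+\eta\,\mu(v_t/p_t)\big)
\le\frac d\eta+\E\,\mu\Big(\sum_t\big(|m_t|+\eta v_t/p_t\big)\Big).
\]
Lemma~\ref{lem:moments} bounds the last term by $5\eta T\ln(1/\eta)$. By Lemma~\ref{lem:identity}, the regret is then at most
\[
d/\eta+\eta T\big(1+5\ln(1/\eta)\big).
\]
Finally, $\ln(1/\eta)=\frac12(\Lambda-1+\ln\Lambda)\le\Lambda-1$, so this is at most $d/\eta+5\eta T\Lambda=6\sqrt{dT\Lambda}$.
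\end{proof}

\subsection{Step 1: Fairness in Hindsight}

\begin{lemma}\label{lem:fair}
The algorithm respects precedent. If every $h\in\cH$ is $\rho$-fair, then so is every $\pi_t$.
\end{lemma}
\begin{proof}
By \eqref{eq:update}, $p_{t-1}\le p_t\le1$. Moreover, $p_t(z)$ is a nondecreasing function of both $p_{t-1}(z)$ and $q_t(z)$. By induction on $t$, if $h(z)\le h(z')$ for all $h$, then $p_t(z)\le p_t(z')$.

Let $c=\rho(x,x')$. For every $h$ we have $h(x)\le h(x')+c$, and so $h(x,u+c)\le h(x',u)$ for $u\in[0,1-c]$. Hence
\[
\pi_t(x)\le c+\int_0^{1-c}p_t(x,u+c)\,du\le c+\int_0^{1-c}p_t(x',u)\,du\le c+\pi_t(x').\qedhere
\]
\end{proof}

\subsection{Step 2: Paying for Precedents in Advance}

\begin{lemma}\label{lem:identity}
On every run and for every $h$, $\ \sum_tr(h-\pi_t)\le\sum_tr(g_t^h)+\eta T$.
\end{lemma}
\begin{proof}
An increase made at round $t$ remains in force for $N_t$ rounds, so $\sum_tp_t=\eta T+\sum_tA_t$. Since $h-p_t=B_th-p_t(1-h)$, we get the pointwise identity $\sum_t(h-p_t)=\sum_tg_t^h-\eta T(1-h)$. Apply $r$ to both sides.
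\end{proof}

\subsection{Step 3: Bounding the Moments}

The gains can be as large as $1/\eta$. The balance built into \eqref{eq:update} makes their second moment linear in the increment $p_t-p_{t-1}$, and so the sum over rounds telescopes.

\begin{lemma}\label{lem:moments}
On every run and at every $z$, $\ \sum_t(|m_t|+\eta v_t/p_t)\le5\eta T\ln(1/\eta)$.
\end{lemma}
\begin{proof}
Because each $h(z)$ is $0$ or $1$,
\[
m_t=q_tB_t-(1-q_t)A_t,\qquad v_t=q_tB_t^2+(1-q_t)A_t^2 .
\]
The value $\bar p_t$ is the root of the decreasing function $p\mapsto q_t(1-p)-(1-q_t)N_t(p-p_{t-1})$, and $m_t$ is the value of this function at $p_t\le\bar p_t$. So $0\le m_t\le1$, and $m_t=0$ unless $p_t=(1+\kappa)p_{t-1}$. Since $p_t$ grows from $\eta$ to at most $1$,
\[
\sum_tm_t\le\frac{\ln(1/\eta)}{\ln(1+\kappa)}\le2\eta T\ln(1/\eta).
\]
Substituting $q_tB_t=m_t+(1-q_t)A_t$ in the first term of $v_t$, and $(1-q_t)A_t=q_tB_t-m_t$ in the second, gives
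\[
v_t=A_tB_t+m_t(B_t-A_t)\le A_t+m_t .
\]
As $p_t\ge\eta$, it follows that $\eta v_t/p_t\le\eta A_t/p_t+m_t$. Lastly,
\[
\sum_t\frac{A_t}{p_t}\le T\sum_t\Big(1-\frac{p_{t-1}}{p_t}\Big)\le T\sum_t\ln\frac{p_t}{p_{t-1}}\le T\ln(1/\eta).
\]
Adding these bounds proves the lemma.
\end{proof}

\begin{remark}
If all labels are revealed, take $p_0=0$, $p_t=\min\{\bar p_t,p_{t-1}+\kappa\}$ and $\hat g_t(h)=y_tg_t^h(z_t)$. Then $\sum_tm_t\le\eta T$ and $\sum_tA_t\le T$, and the same proof gives regret $d/\eta+3\eta T$. With $\eta=\sqrt{d/T}$ this is $4\sqrt{dT}$.
\end{remark}

\section{Oracle-Efficient Algorithm}\label{sec:oracle}

The algorithm above keeps a weight for each hypothesis. We now give a different algorithm that uses $\cH$ only through its oracle.

\begin{theorem}\label{thm:oracle}
For every binary class $\cH$ of size at most $e^d$, there is an oracle-efficient algorithm that respects precedent and has regret $O(\sqrt{dT}\ln^4T)$ on every distribution.
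\end{theorem}

A wrong rejection can be repaired later and a wrong acceptance cannot, so we need to control the two terms of \eqref{eq:decomp} separately. We build a procedure $\textsc{Filter}(C,\eps,\nu)$ that selects a subset of a candidate set $C$. Accepting the subset has expected $\Harm$ at most $\tilde O(\eps)$, and rejecting the rest has expected $\Miss$ at most $\tilde O(\nu)$. The procedure needs only $\tilde O(d/(\eps\nu))$ examples, so either error can be far below the usual statistical error.

\paragraph{Algorithm.}
Let $J=\lceil\log_2T\rceil$. If $J\sqrt{d/T}>1/2$, rejecting everyone meets the bound. Otherwise choose the integer $K$ with $J\sqrt{d/T}\le2^{-K}<2J\sqrt{d/T}$, so that $1\le K\le J$, and let $\theta_j=2^{j-K}$.

Give each individual independent uniform \emph{tickets} $u_1,\dots,u_K\in[0,1]$ and write $z=(x,u_1,\dots,u_K)$. Hypotheses ignore the tickets. The algorithm keeps a set $S$, initially empty, and accepts exactly those arrivals that lie in $S$. Its policy is $\pi_t(x)=\Prob_u[(x,u)\in S]$. For each \emph{phase} $k=1,\dots,K$, let $C_0$ be the complement of the current $S$, and for each \emph{level} $j=0,\dots,K$:
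\begin{enumerate}
\item Add $\{z\in C_j:u_k\le\theta_j\}$ to $S$.
\item If $j<K$, set $C_{j+1}=\textsc{Filter}(C_j,2^{-j},2^{-k})$. Use as its examples the next arrivals with $u_k\le\theta_j$. Those that lie in $C_j$ are accepted, so their labels are seen.
\end{enumerate}
After phase $K$, the set $S$ stays fixed. Since $S$ only grows, the algorithm respects precedent.

\paragraph{Analysis.}
Step 1 gives a basic splitting procedure, Step 2 builds \textsc{Filter} from it, and Step 3 proves the theorem.

\subsection{Step 1: Splitting a Set of Candidates}

\begin{lemma}[\textsc{Split}]\label{lem:split}
Let $0<\eps\le\nu\le1$ and $n=\lceil24d/(\eps\nu)\rceil$. Given a set $C$ and $n$ independent examples, with labels only for those in $C$, we can construct a random set $P\subseteq C$ such that for every $h\in\cH$,
\[
\E\,\Miss_h(C\setminus P)\le3\nu,\qquad
\E\,\Harm_h(P)\le\eps+\tfrac\nu2\,\mu(C\setminus h)-\nu\,\E\,\mu(P\setminus h).
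\]
Membership in $P$ can be tested with $O(n^2)$ oracle calls. The test depends on the examples and on the query only through their features $x$, their membership in $C$, and the given labels.
\end{lemma}

The proof is in Appendix~\ref{app:split}. The negative last term is what makes the lemma useful: if we split again, it cancels the middle term of the next split.

\subsection{Step 2: Trading One Kind of Error for the Other}

\begin{lemma}[\textsc{Filter}]\label{lem:filter}
Let $\eps,\nu\in[2^{-J},1]$. Using $J$ calls to \textsc{Split} and $J\lceil24d/(\eps\nu)\rceil$ independent examples, with labels only for those in $C$, we can construct a random set $P\subseteq C$ such that for every $h\in\cH$,
\[
\E\,\Harm_h(P)\le3J\eps,\qquad \E\,\Miss_h(C\setminus P)\le3J\nu .
\]
\end{lemma}
\begin{proof}
Suppose first that $\eps\le\nu$. Let $P_0=C$, and obtain $P_i$ by splitting $P_{i-1}$ with fresh examples, for $i=1,\dots,J$. Output $P_i$ with probability proportional to $2^i$, for $i\in[J]$.

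The set $C\setminus P_i$ is the disjoint union of the sets $P_{l-1}\setminus P_l$ for $l\le i$, so its expected $\Miss$ is at most $3J\nu$. Writing $\mu_i=\E\,\mu(P_i\setminus h)$, we also have
\[
\sum_{i=1}^J2^i\big(\E\,\Harm_h(P_i)-\eps\big)\le\nu\sum_{i=1}^J\big(2^{i-1}\mu_{i-1}-2^i\mu_i\big)\le\nu\mu_0\le1 .
\]
Dividing by $\sum_i2^i\ge2^J$ gives $\E\,\Harm_h(P)\le\eps+2^{-J}\le2\eps$.

If $\eps>\nu$, negate the labels and replace each $h$ by $1-h$. This exchanges $\Harm$ and $\Miss$, and the same oracle serves the new class. Apply the first case with $\eps$ and $\nu$ exchanged, and output the complement in $C$ of the result.
\end{proof}

\subsection{Step 3: Regret Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Run the algorithm on an infinite stream and count only the first $T$ rounds. The sets $C_j$ of phase $k$ depend on a point only through $(x,u_1,\dots,u_{k-1})$. Selecting arrivals by $u_k$ therefore gives \textsc{Filter} independent examples with the right distribution. The lengths of the levels of phase $k$ depend only on the tickets $u_k$ of the arrivals in that phase, and the construction of the sets never uses these values. So the sets are independent of the lengths of all the levels, and we may condition on these lengths. Fix $h\in\cH$.

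At level $j$ of phase $k$, averaging over $u_k$, the part of $S$ added during this phase has indicator
\[
f=\theta_0\one_{C_0}+\sum_{i=0}^{j-1}\theta_i\one_{C_{i+1}} .
\]
Here we used that the $C_i$ are nested and $\theta_{i+1}-\theta_i=\theta_i$.

\textbf{Acceptances.} By Lemma~\ref{lem:filter}, $\E\,\Harm_h(f)\le\theta_0+\sum_{i<j}\theta_i\cdot3J2^{-i}\le4J^22^{-K}$. Summing over the phases so far, $\E\,\Harm_h(S)\le4J^32^{-K}$ at all times.

\textbf{Rejections.} The averaged indicator of the complement $S^c$ is
\[
\one_{C_0}-f=(1-\theta_j)\one_{C_0}+\sum_{i=0}^{j-1}(\theta_j-\theta_i)\one_{C_i\setminus C_{i+1}} .
\]
All the coefficients lie in $[0,1]$, so Lemma~\ref{lem:filter} gives
\[
\E\,\Miss_h(S^c)\le(1-\theta_j)\,\E\,\Miss_h(C_0)+3J^22^{-k}.
\]
At the end of the phase $\theta_K=1$, and the bound is $3J^22^{-k}$. Hence phase $k$ starts with $\E\,\Miss_h(C_0)\le3J^22^{-(k-1)}$; this is trivial for $k=1$. It follows that $\E\,\Miss_h(S^c)\le9J^22^{-k}$ throughout phase $k$.

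\textbf{Total.} Level $j<K$ of phase $k$ has expected length $J\lceil24d\,2^{j+k}\rceil/\theta_j\le25Jd\,2^{k+K}$. By \eqref{eq:decomp}, the regret is at most
\[
\sum_{k=1}^K25J^2d\,2^{k+K}\cdot9J^22^{-k}+T\,(3J^2+4J^3)\,2^{-K}=O\big(J^5d\,2^K+J^3T2^{-K}\big)=O(J^4\sqrt{dT}).
\]

\textbf{Running time.} At most $J^3$ sets are built by \textsc{Split}, each from at most $T$ examples. When an individual arrives, we test her membership in these sets in order of creation and store the answers. This takes $O(J^3T^2)$ oracle calls.
\end{proof}

\section{Adding Equal Opportunity}\label{sec:eo}

Individual fairness survives unions and intersections of acceptance regions, which is why the algorithm of Section~\ref{sec:main} can leave $\Delta(\cH)$ safely. Equal opportunity does not survive them, so here we return to mixtures. As in \cite{BLRWW}, assume that $\cH$ is binary and contains both constant classifiers, and that $\Prob[a=j,y=-1]=\Omega(1)$ for both groups.

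\begin{theorem}\label{thm:eo}
Let $\gamma\ge0$, $\beta,\delta\in(0,1]$ and $D=\ln(|\cH|T/\delta)$. There is a $(\gamma+\beta)$-EFP$(\delta)$ algorithm that respects precedent, deploys only members of $\Delta(\cH)$, and has $\gamma$-EFP regret
\[
O\big(D^{1/3}T^{2/3}\ln T+\sqrt{DT}/\beta\big).
\]
\end{theorem}

The algorithm estimates disparities by accepting everyone with a small probability. It then simulates a bandit algorithm that rarely changes its policy, and keeps each of those policies forever with a suitable weight. The proof is in Appendix~\ref{app:eo}. Without the fairness constraint, the estimation step and the second term can be dropped.

\section{Lower Bounds}\label{sec:lower}

In every instance on which we measure regret, the benchmark contains the Bayes optimal classifier. The regret of each round is therefore nonnegative on every run.

\subsection{The Cost of Precedent}

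\begin{theorem}\label{thm:lower}
There is a constant $C$ such that, whenever $C\ln^2T\le d\le T/C$, there is a binary class of size at most $e^d$ on which every algorithm that respects precedent has regret $\Omega(\sqrt{dT\ln(T/d)})$ for some distribution.
\end{theorem}

The population is good except for $L$ hidden subgroups of geometrically decreasing size. Until the learner has seen enough members of a subgroup, it accepts them at the same rate as the good applicants. Finding all the subgroups quickly therefore sets a bad precedent at each of the $L$ scales.

\begin{proof}
Let $L=\lfloor\frac12\log_2(T/d)\rfloor$, $k=\lfloor d/(13L)\rfloor$ and $M=\lceil e^{12k}\rceil$. For $C$ large we have $L\ge6$ and $k\ge\max\{\ln T,\,d/(26L)\}$.

Let $\X=\{0,1\}^{L\times M}$, with independent coordinates and $\Prob[x_{j,i}=1]=1/(2^j+1)$. For $I\in[M]^L$, let $h_I(x)=\prod_j(1-x_{j,I_j})$. This class has size $M^L\le e^d$, and $\mu(h_I)=\prod_j(1+2^{-j})^{-1}\ge1/e$. Under $\D_I$, the label is $+1$ with probability $3/4$ if $h_I(x)=1$, and with probability $1/4$ otherwise. We draw $I$ uniformly.

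Let $X_j$ be the set on which $x_{j,I_j}=1$ and $x_{l,I_l}=0$ for all $l\ne j$. These sets are disjoint. Put $c_t=\mu(\pi_th_I)$ and $b_{j,t}=\mu(\pi_t\one_{X_j})$. Both are nondecreasing in $t$, and
\begin{equation}\label{eq:lb}
r(h_I-\pi_t)\ge\tfrac12\big(\mu(h_I)-c_t\big)+\tfrac12\sum_jb_{j,t}.
\end{equation}

\textbf{An undiscovered subgroup is accepted at the common rate.} We claim that with probability at least $1/2$, for all $j\in[L]$ and $t\in[T]$,
\begin{equation}\label{eq:typical}
\sum_{s<t}c_s\le k2^j\quad\Longrightarrow\quad|b_{j,t}-2^{-j}c_t|\le1/T .
\end{equation}
Fix $j$ and the coordinates of $I$ other than $I_j$. Let $g=\prod_{l\ne j}(1-x_{l,I_l})$ and $\psi_i=x_{j,i}-2^{-j}(1-x_{j,i})$. When $I_j=i$, we have $b_{j,t}-2^{-j}c_t=\mu(\pi_tg\psi_i)$. The functions $\psi_i$ are independent, have mean zero and are bounded by $1$. Bessel's inequality gives $\sum_i\mu(\pi g\psi_i)^2\le1$ for every policy $\pi$. Let $\tau_i$ be the first $t$ with $|\mu(\pi_tg\psi_i)|>1/T$. On any run, at most $T^3$ indices $i$ have $\tau_i\le T$.

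Write $\Prob_i$ for the law of the run when $I_j=i$, and $\Prob_0$ for its law when labels are generated from $g$ in place of $h_I$. Suppose $I_j=i$, and let $n_t$ count the members of $X_j$ accepted before round $t$. The two label distributions differ only on $X_j$, so the likelihood ratio of the history before round $t$ is at most $3^{n_t}$. Summing over the possible values of $\tau_i$,
\[
\frac1M\sum_i\Prob_i[\tau_i\le T,\ n_{\tau_i}\le6k]\le\frac{3^{6k}}M\sum_i\Prob_0[\tau_i\le T]\le\frac{3^{6k}T^3}M\le e^{-2k}.
\]
If \eqref{eq:typical} fails for this $j$, then $\tau_i\le T$ and $\sum_{s<\tau_i}c_s\le k2^j$. By the definition of $\tau_i$, this implies $\sum_{s<\tau_i}b_{j,s}\le k+1\le2k$. The process $\exp(n_t-(e-1)\sum_{s<t}b_{j,s})$ is a nonnegative supermartingale starting at $1$. So a failure with $n_{\tau_i}>6k$ has probability at most $e^{-6k+2(e-1)k}\le e^{-2k}$. A union bound over $j$ gives failure probability at most $2Le^{-2k}\le1/2$, which proves the claim.

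\textbf{The learner either waits or commits.} Assume \eqref{eq:typical}, and let $m=\lceil L\sqrt{kT}\rceil$. Since $kL\le d\le4^{-L}T$, we have $m\le T/2$ and $k2^L\le\sqrt{kT}\le m/6$.

If $\sum_{s\le m}c_s\le k2^L$, then by \eqref{eq:lb} the first $m$ rounds have regret at least $\frac m2(\frac1e-\frac16)\ge m/10$.

Otherwise, for $j=0,\dots,L$, let $t_j\le m$ be the first $t$ with $\sum_{s\le t}c_s>k2^j$. For $j\ge1$, let $\ell_j=t_j-t_{j-1}+1$. Since $c_t$ is nondecreasing,
\[
\ell_j\,c_{t_j}\ge\sum_{s=t_{j-1}}^{t_j}c_s\ge k2^{j-1}.
\]
The premise of \eqref{eq:typical} holds at $t_j$, so $b_{j,t_j}\ge k/(2\ell_j)-1/T$. Also $\sum_j\ell_j\le m+L\le2m$, and hence $\sum_j1/\ell_j\ge L^2/(2m)$. By precedent, each of the at least $T/2$ rounds after $m$ has $\sum_jb_{j,t}\ge kL^2/(4m)-L/T$. By \eqref{eq:lb}, the regret is at least $kL^2T/(16m)-L/4$.

In both cases the regret is $\Omega(L\sqrt{kT})=\Omega(\sqrt{dTL})$. This holds with probability at least $1/2$ for a random $I$, so the expected regret has this order for some fixed $I$.
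\end{proof}

\subsection{The Cost of Precedent with Equal Opportunity}

Let $\X$ have four points: $\sG$ and $\sB$ in group $+1$, and $\sM_+$ and $\sM_-$ in group $-1$. Let $\cH$ contain all $16$ binary classifiers, so that $\Delta(\cH)$ contains every policy.

\begin{theorem}\label{thm:eolower}
Let $T^{-1/2}\le\beta\le1/64$ and $\delta\le1/4$. Every $\beta$-EFP$(\delta)$ algorithm that respects precedent has $0$-EFP regret $\Omega(T^{2/3}+\sqrt T/\beta)$ on some distribution. The bound $\Omega(T^{2/3})$ holds even if all labels are revealed.
\end{theorem}

\begin{proof}
In all the distributions below, the negative examples of each group have mass at least $3/16$.

\textbf{The first term.} Let $\eps=T^{-1/3}/10$ and $m=\lfloor T^{2/3}\rfloor\le T/2$. For $\sigma\in\{+,-\}$, define $\D_\sigma$ by the following values of $4\,\Prob[x,y]$:
\[
\begin{array}{c|cccc}
 & \sG & \sB & \sM_\sigma & \sM_{-\sigma}\\\hline
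y=+1 & 1 & 0 & 1/2 & 1/2\\
y=-1 & 1/2-\eps & 1/2+\eps & 1/2-\eps & 1/2+\eps
\end{array}
\]
The Bayes classifier accepts $\sG$ and $\sM_\sigma$, and it is $0$-EFP. The regret of $\pi$ in one round is at least $\frac18(1-\pi(\sG))+\frac\eps4\pi(\sM_{-\sigma})$.

Let $E_\sigma$ be the event that $\pi_m(\sG)<1/2$ or $\pi_m(\sM_{-\sigma})\ge1/10$. By precedent, the first alternative also holds at all earlier rounds, and the second at all later rounds. So on $E_\sigma$ the regret under $\D_\sigma$ is at least $\min\{m/16,\ \eps T/80\}=\Omega(T^{2/3})$.

If $\pi_m(\sG)\ge1/2$, then $\FPR_1(\pi_m)\ge1/5$. If $\pi_m$ is also $\beta$-EFP, then $\FPR_{-1}(\pi_m)\ge1/10$, and so $\pi_m(\sM_+)$ or $\pi_m(\sM_-)$ is at least $1/10$. Hence $\Prob_+[E_+\cup E_-]\ge3/4$. Next,
\[
\mathrm{KL}(\D_+\|\D_-)=\frac\eps2\ln\frac{1+2\eps}{1-2\eps}\le3\eps^2 .
\]
By Pinsker's inequality, the laws of the first $m$ examples are within total variation distance $1/4$. Therefore $\Prob_+[E_+]+\Prob_-[E_-]\ge1/2$, and one of the two distributions has regret $\Omega(T^{2/3})$.

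\textbf{The second term.} Now let $\eps=16\beta\le1/4$ and $m=\lfloor\sqrt T/(2\beta)\rfloor\le T/2$. Let $x$ be uniform, with the following values of $\Prob[y=-1\mid x]$:
\[
\begin{array}{c|cccc}
 & \sG & \sB & \sM_+ & \sM_-\\\hline
\D_0 & 1/4 & 3/4 & 1/4 & 3/4\\
\D_1 & 1/4 & 3/4-\eps & 1/4 & 3/4
\end{array}
\]
Under $\D_0$ the Bayes classifier is $0$-EFP, and the regret of $\pi$ in one round is at least $\frac18(1-\pi(\sG)+\pi(\sB))$. The values of $\Delta_{\FPR}(\pi)$ under the two distributions differ by $\frac{\eps}{4(1-\eps)}(\pi(\sG)-\pi(\sB))$. A policy that is $\beta$-EFP under both must therefore have $\pi(\sG)-\pi(\sB)\le1/2$, and so has regret at least $1/16$ per round under $\D_0$.

Let $R$ be the algorithm's regret under $\D_0$. By precedent, $R\ge\frac T2\cdot\frac18\,\E_0\pi_m(\sB)$. Again by precedent, the expected number of labels seen at $\sB$ in the first $m$ rounds is at most $\frac m4\E_0\pi_m(\sB)\le4mR/T$. Each such label contributes at most $\eps^2/((\frac34-\eps)(\frac14+\eps))\le6\eps^2$ to the KL divergence. By the chain rule, the divergence between the laws of the first $m$ rounds under $\D_0$ and $\D_1$ is at most $24\eps^2mR/T$.

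If this quantity exceeds $1/8$, then $R\ge T/(192\eps^2m)=\Omega(\sqrt T/\beta)$. Otherwise the two laws are within total variation distance $1/4$. In that case, with probability at least $1-2\delta-\frac14\ge\frac14$ under $\D_0$, the policies $\pi_1,\dots,\pi_m$ are all $\beta$-EFP under both distributions. Then $R\ge m/64=\Omega(\sqrt T/\beta)$.
\end{proof}

\begin{corollary}\label{cor:proper}
There is a class of four classifiers, including both constants, on which every algorithm that respects precedent and deploys only mixtures has regret $\Omega(T^{2/3})$, even if all labels are revealed.
\end{corollary}
\begin{proof}
Use $\D_+$ and $\D_-$, with the two constants and the indicators of $\{\sG,\sM_+\}$ and $\{\sG,\sM_-\}$. Every mixture satisfies $\pi(\sM_+)+\pi(\sM_-)\ge\pi(\sG)$. So $E_+\cup E_-$ always occurs, and the argument for the first term applies.
\end{proof}

\begin{thebibliography}{99}
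\bibitem{AHKLLS} A.~Agarwal, D.~Hsu, S.~Kale, J.~Langford, L.~Li and R.~Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. ICML, 2014. arXiv:1402.0555.
\bibitem{ACFS} P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.
\bibitem{B24} Y.~Bechavod. Monotone individual fairness. ICML, 2024.
\bibitem{BJW} Y.~Bechavod, C.~Jung and Z.~S. Wu. Metric-free individual fairness in online learning. NeurIPS, 2020.
\bibitem{BLRWW} Y.~Bechavod, K.~Ligett, A.~Roth, B.~Waggoner and Z.~S. Wu. Equal opportunity in online classification with partial feedback. NeurIPS, 2019. arXiv:1902.02242.
\bibitem{BR} Y.~Bechavod and A.~Roth. Individually fair learning with one-sided feedback. ICML, 2023.
\bibitem{BM} A.~Blum and Y.~Mansour. From external to internal regret. \emph{JMLR}, 2007.
\bibitem{BZ} O.~Bousquet and N.~Zhivotovskiy. Fast classification rates without standard margin assumptions. \emph{Information and Inference}, 2021.
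\bibitem{CS} N.~Cesa-Bianchi and O.~Shamir. Efficient online learning via randomized rounding. NIPS, 2011.
\bibitem{Chen} N.~Chen. Multi-armed bandit requiring monotone arm sequences. NeurIPS, 2021.
\bibitem{DHKN} S.~Dughmi, J.~Hartline, R.~Kleinberg and R.~Niazadeh. Bernoulli factories and black-box reductions in mechanism design. STOC, 2017.
\bibitem{DHPRZ} C.~Dwork, M.~Hardt, T.~Pitassi, O.~Reingold and R.~Zemel. Fairness through awareness. ITCS, 2012.
\bibitem{GK} S.~Gupta and V.~Kamble. Individual fairness in hindsight. \emph{JMLR}, 2021. arXiv:1812.04069.
\bibitem{HPS} M.~Hardt, E.~Price and N.~Srebro. Equality of opportunity in supervised learning. NIPS, 2016.
\bibitem{HK} H.~Heidari and A.~Krause. Preventing disparate treatment in sequential decision making. IJCAI, 2018.
\bibitem{HLL} D.~Helmbold, N.~Littlestone and P.~Long. Apple tasting. \emph{Information and Computation}, 2000.
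\bibitem{JLR} S.~Jia, A.~Li and R.~Ravi. Markdown pricing under unknown demand. Preprint, 2021.
\bibitem{JKMR} M.~Joseph, M.~Kearns, J.~Morgenstern and A.~Roth. Fairness in learning: Classic and contextual bandits. NIPS, 2016.
\bibitem{LRS} T.~Liang, A.~Rakhlin and K.~Sridharan. Learning with square loss: Localization through offset Rademacher complexity. COLT, 2015.
\bibitem{RSS} A.~Rakhlin, O.~Shamir and K.~Sridharan. Relax and randomize: From value to algorithms. NIPS, 2012.
\bibitem{RSRT} V.~Raman, U.~Subedi, A.~Raman and A.~Tewari. Apple tasting: Combinatorial dimensions and minimax rates. COLT, 2024.
\bibitem{SGK} J.~Salem, S.~Gupta and V.~Kamble. Algorithmic challenges in ensuring fairness at the time of decision. arXiv:2103.09287.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:split}}\label{app:split}

Let $\lambda=\nu/4$. We first make decisions on the $n$ examples themselves, and then extend the rule to new points.

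\paragraph{A forecaster.}
Fix a nonempty $G\subseteq\{0,1\}^n$. For gains $s_1,\dots,s_i\in[-1,1]$ and independent uniform signs $\sigma_l$, let
\[
\Phi_i(s_1,\dots,s_i)=\E_\sigma\max_{g\in G}\Big[\sum_{l\le i}s_lg_l+\sum_{l>i}\sigma_lg_l-\lambda\sum_{l=1}^ng_l\Big].
\]
The forecast at step $i$ is $\phi_i=\frac12\big(\Phi_i(s_{<i},1)-\Phi_i(s_{<i},-1)\big)$. The function $\Phi_i$ is convex in $s_i$, and its average over $s_i=\pm1$ is $\Phi_{i-1}$. Hence $\Phi_i\le\Phi_{i-1}+s_i\phi_i$. Since $\cosh(2\lambda)\le e^{2\lambda^2}$,
\[
\Phi_0\le\frac1{2\lambda}\ln\sum_{g\in G}\E\exp\Big(2\lambda\sum_l(\sigma_l-\lambda)g_l\Big)\le\frac{\ln|G|}{2\lambda}.
\]
So for every sequence of gains and every $g\in G$,
\begin{equation}\label{eq:offset}
\sum_is_ig_i\le\sum_is_i\phi_i+\lambda\sum_ig_i+\frac{\ln|G|}{2\lambda}.
\end{equation}
For each fixed $\sigma$, half the difference of the two maxima in $\phi_i$ lies in $[0,1]$. We can therefore flip a coin of bias exactly $\phi_i$ by drawing $\sigma$ and solving two linear maximizations over $G$.

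\paragraph{Balancing two forecasters.}
Let the examples be $(z_i,y_i)$, with features $x_i$. Define vectors $g^h$ and $\tilde g^h$ by
\[
g^h_i=\one_C(z_i)\,h(x_i),\qquad \tilde g^h_i=\one_C(z_i)\,(1-h(x_i)).
\]
Run one forecaster on $G=\{0\}\cup\{g^h:h\in\cH\}$ and another on $\tilde G=\{0\}\cup\{\tilde g^h:h\in\cH\}$. Call their forecasts $\phi_i$ and $\tilde\phi_i$. Both sets have size at most $e^{2d}$, and a linear maximization over either takes one oracle call.

At step $i$, produce a decision $\xi_i\in\{0,1\}$ as follows. Up to $n$ times, choose one of the two forecasters uniformly and flip its coin, stopping at the first head. Set $\xi_i=1$ if a head occurs and it came from the first forecaster. Then give the two forecasters the gains
\[
s_i=\tfrac12(y_i-\nu)(1-\xi_i),\qquad \tilde s_i=-\tfrac12(y_i-\nu)\,\xi_i .
\]
If $z_i\notin C$, then coordinate $i$ of every vector is zero, so $y_i$ has no effect and is not needed.

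Condition on the examples and on the earlier decisions. Let $\omega=(1-(\phi_i+\tilde\phi_i)/2)^n$ be the probability of seeing no head. Then $(\phi_i+\tilde\phi_i)\,\Prob[\xi_i=1]=\phi_i(1-\omega)$, and so
\[
\E[s_i\phi_i+\tilde s_i\tilde\phi_i]=\tfrac12(y_i-\nu)\,\phi_i\,\omega\le\phi_ie^{-n\phi_i/2}\le1/n .
\]
Add \eqref{eq:offset} for the two forecasters, first with the vectors $(g^h,0)$ and then with $(0,\tilde g^h)$. Since $2d/\lambda+1\le3d/\lambda$, we obtain
\begin{equation}\label{eq:two}
\E\sum_is_ig^h_i\le\lambda n+\frac{3d}\lambda,\qquad
\E\sum_i\tilde s_i\tilde g^h_i\le\lambda n\,\mu(C\setminus h)+\frac{3d}\lambda .
\end{equation}

\paragraph{Extending to new points.}
Draw an index $I\in[n]$ uniformly, and fix all the randomness used by the procedure above. Let $P$ consist of those $z\in C$ for which the procedure returns $\xi_I=1$ when $z_I$ is replaced by $z$. Testing this takes at most $2n^2$ oracle calls.

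The decision $\xi_I$ does not use $y_I$. Replacing the $I$th example by a fresh example leaves the joint distribution unchanged. Therefore
\begin{align*}
\tfrac2n\,\E\sum_is_ig^h_i&=\E\big[\Miss_h(C\setminus P)-\nu\,\mu((C\setminus P)\cap h)\big],\\
\tfrac2n\,\E\sum_i\tilde s_i\tilde g^h_i&=\E\big[\Harm_h(P)+\nu\,\mu(P\setminus h)\big].
\end{align*}
Now apply \eqref{eq:two}, using $2\lambda=\nu/2$ and $6d/(\lambda n)\le\eps$. The first line gives $\E\,\Miss_h(C\setminus P)\le\nu+\nu/2+\eps\le3\nu$. The second gives the stated bound on $\E\,\Harm_h(P)$. \qed

\section{Proof of Theorem~\ref{thm:eo}}\label{app:eo}

We use two published results.
\begin{itemize}
\item Among the $\gamma$-EFP members of $\Delta(\cH)$, some optimal one is a mixture of at most two hypotheses \cite[Appendix B.1]{BLRWW}.
\item Consider i.i.d.\ contextual bandits with two actions, rewards in $[0,1]$ and a finite policy class $\Pi$. With probability $1-\delta'$, the algorithm of \cite{AHKLLS} with epochs ending at times $1,2,4,\dots$ has regret $O(\sqrt{n\ln(n|\Pi|/\delta')}+\ln(n|\Pi|/\delta'))$ over $n$ rounds \cite[Theorem 2]{AHKLLS}. Within an epoch it plays a fixed mixture of members of $\Pi$ and the two constant policies.
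\end{itemize}
Let $n_0=\lceil c_0D/\beta^2\rceil$ for a large constant $c_0$, and let $\theta=\sqrt{n_0/T}$ and $n=\lceil D^{1/3}T^{2/3}\rceil$. If $\theta>1/2$, rejecting everyone meets the bound. So assume $\theta\le1/2$, which implies $\beta\ge1/T$ and $D\le n$. As before, we run on an infinite stream and count the first $T$ rounds.

\paragraph{Estimating disparities.}
Deploy the constant policy $\theta$ until $n_0$ labels have been seen. This takes $n_0/\theta$ rounds in expectation. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/T$ the empirical value of $\Delta_{\FPR}(h)$ is within $\beta/4$ of its true value for all $h\in\cH$. By linearity the same holds for all mixtures. Condition on this event; its failure adds at most $1$ to the regret.

Let $\Pi$ consist of the mixtures of two hypotheses whose weights are multiples of $1/(8T)$ and whose empirical disparity has absolute value at most $\gamma+\beta/2$. Then $\ln|\Pi|=O(D)$, both constants lie in $\Pi$, and every member of $\Pi$ is $(\gamma+\beta)$-EFP. Rounding the weights of an optimal two-hypothesis mixture changes its disparity and its error by at most $1/(4T)\le\beta/4$. The rounded mixture thus lies in $\Pi$, and it suffices to bound the regret to $\Pi$.

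\paragraph{Simulation.}
Treat the members of $\Pi$ as deterministic policies by adding a uniform random number to the context. Simulate $n$ rounds of the algorithm of \cite{AHKLLS} with $\delta'=1/T$. Acceptance earns $(1+y)/2$ and rejection earns $1/2$, so the reward is always observable. Let epoch $l$ have $n_l$ simulated rounds and use the policy $Q_l$. While epoch $l$ is being simulated, deploy
\[
\pi=\theta+(1-\theta)\sum_{i=1}^{l}\frac{n_i}n\,Q_i .
\]
We implement this by drawing a component independently of the individual, and rejecting with the unassigned probability. Rounds in which the component $Q_l$ is drawn are passed to the simulation, which therefore sees i.i.d.\ examples. Each epoch takes at most $2n$ real rounds in expectation. After the last epoch we keep the final policy.

\textbf{Fairness.} We only ever add nonnegative terms, so precedent is respected. Every deployed policy is a mixture of members of $\Pi$, and hence is $(\gamma+\beta)$-EFP.

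\textbf{Regret.} For the same reason, the regret to $\Pi$ in each round lies in $[0,1]$. The rounds before the simulation ends contribute $O(n_0/\theta+n\ln n)$ in expectation. The final policy is within $\theta$ of the average of the $n$ simulated policies, so its expected regret per round is at most $\theta+O(\sqrt{D/n})$. The total is
\[
O\big(n_0/\theta+n\ln n+\theta T+T\sqrt{D/n}\big)=O\big(\sqrt{DT}/\beta+D^{1/3}T^{2/3}\ln T\big),
\]
as claimed. \qed

\end{document}
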